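# Detectability Loss for Every Test on the Log-Likelihood: Sharp Rates and the Role of Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to detect a change in a $d$-dimensional datastream when only its log-likelihood is monitored. Alippi, Boracchi, Carrera and Roveri proved that, for Gaussian data and changes of fixed magnitude, the signal-to-noise ratio of the log-likelihood is $O(1/d)$. That ratio involves only two moments and does not limit the power of a general test.

We prove bounds that hold for every test. The number of post-change samples must be at least of order $d$ for Gaussians, $d^{1/2}$ for arbitrary mixtures of a fixed number of Gaussians, and $V^{1/4}$ for arbitrary log-concave densities, where $V$ is the variance of the log-likelihood. All three orders are attained. The last follows from a Pinsker-type inequality that gains a factor $\sqrt{1+V}$. We also show that independence of the components does not by itself cause detectability loss, even when the signal-to-noise ratio is $O(1/d)$.

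## 1 Introduction

A standard way to monitor a multivariate datastream is to run a scalar change-detection test on its log-likelihood [2]. Alippi et al. [1] identified a cost of this reduction, which they named *detectability loss*. Their main theorem concerns a Gaussian density that undergoes a roto-translation of symmetric Kullback-Leibler divergence $K$. It bounds the signal-to-noise ratio (SNR) of the log-likelihood by $2K^2/d$. They extend the argument to independent components and examine Gaussian mixtures numerically. They also argue that the loss affects any test on the log-likelihood, but their proof controls only the SNR.

Later work developed other detectors, such as QuantTree and its kernel version [3,4]. In out-of-distribution detection, Zhang et al. [5] showed that a scalar statistic is blind to some alternatives, and Caterini and Loaiza-Ganem [6] studied the mean log-likelihood through its decomposition into divergence and entropy. Neither result bounds the power of all tests against a prescribed change. For Gaussians, Götze et al. [7] bound the Kolmogorov distance between laws of squared norms, but at fixed $K$ their bound need not decay (Section 3.4). For log-concave densities, [8,9] bound the fluctuations of the log-likelihood from above. We are not aware of earlier bounds establishing detectability loss for all tests.

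In Section 3 we give such bounds for the *detection horizon* $N$, the number of post-change samples needed by the best test on the log-likelihood. In Section 4 we show that they are sharp. The results are summarized below, where $V$ is the pre-change variance of the log-likelihood.

| Pre-change density | Bound for every change | Order attained at fixed magnitude |
|---|---|---|
| Gaussian | $N\ge c\,d/K^2$ | $d$ |
| Mixture of $k$ Gaussians | $N\ge c\sqrt d/(k^4(k+K))$ | $d^{1/2}$, with $k=2$ |
| Log-concave | $N\ge (1+V)^{1/4}/\sqrt{32K}$ | $d^{1/4}$, with $V\asymp d$ |
| Independent components | no growing bound | $1$, with $V\asymp d$ |

The SNR is $O(1/d)$ in all four examples of the last column, so it cannot distinguish these regimes.

## 2 Monitoring the Log-Likelihood

### 2.1 The Change Model

Let $d\ge3$. The observations $\mathbf x(t)\in\mathbb R^d$ are independent. They have a strictly positive density $\phi_0$ before the change point, and density

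$$\phi_1(\mathbf x)=\phi_0(Q\mathbf x+\mathbf v),\qquad |\det Q|=1,\tag{1}$$

from then on. The model of [1] is the case of orthogonal $Q$. Put $U_i=-\log\phi_i$. Since the change preserves volume,

$$\operatorname{vol}\{U_0\le s\}=\operatorname{vol}\{U_1\le s\}\le e^s\quad\text{for all }s,\tag{2}$$

and the law of $U_1$ under $\phi_1$ equals the law of $U_0$ under $\phi_0$.

We write $E_i$ and $\operatorname{var}_i$ for moments under $\phi_i$, and $u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.2 The Considered Detectors

A detector is any rule, possibly sequential or randomized, that sees the data only through $\mathcal L(\mathbf x(t))=\log\phi_0(\mathbf x(t))$. It may be designed with full knowledge of $\phi_0$ and $\phi_1$.

Let $P_i$ be the law of $U_0=-\mathcal L$ under $\phi_i$, and let $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. Consider the probability that a detector raises an alarm within the first $n$ samples after the change point. The change increases this probability by at most $\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})$, because the earlier samples have the same law with or without the change.

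## 3 Theoretical Analysis

We first fix *i)* the magnitude of a change and *ii)* a measure of detectability that covers all detectors. We then relate the two.

### 3.1 Change Magnitude

Write $\mathrm{KL}(\phi,\psi)=\int\phi\log(\phi/\psi)$ and

$$\kappa=\mathrm{KL}(\phi_1,\phi_0),\qquad K=\kappa+\mathrm{KL}(\phi_0,\phi_1),\qquad V=\operatorname{var}_0[\mathcal L].$$

As in [1], the magnitude is $K$. We assume $0<K<\infty$ and $V<\infty$. Note that $\kappa\le K$.

### 3.2 Change Detectability

**Definition 1.** The *detection horizon* is

$$N=\min\{n:\ \mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\ge1/2\}.$$

With fewer than $N$ post-change samples, no test of level $\alpha$ reaches power $\alpha+1/2$. Subadditivity of TV and Pinsker's inequality give

$$N\ge\frac1{2\,\mathrm{TV}(P_0,P_1)},\qquad N\ge\frac1{2\,\mathrm{KL}(P_1,P_0)}.\tag{3}$$

For a statistic $f=f(\mathcal L)$, set

$$\mathrm{SNR}_f=\frac{(E_0f-E_1f)^2}{\operatorname{var}_0f+\operatorname{var}_1f}.$$

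The SNR of [1] corresponds to $f=\mathcal L$. Threshold the sample mean of $f$ halfway between its two expectations. By Chebyshev's inequality the two error probabilities sum to at most $4/(n\,\mathrm{SNR}_f)$, so

$$N\le1+8/\mathrm{SNR}_f.\tag{4}$$

Thus a large SNR guarantees detection, whereas a small one does not preclude it.

The following proposition turns the inequality in [1, Proposition 1] into an identity. The formula for the means is a case of the standard decomposition used in [6], and the ordering is the bathtub principle.

**Proposition 1.** *Let $g(s)=P_0((-\infty,s])-P_1((-\infty,s])$. For every change (1),*

$$g(s)=\int(\phi_1-e^{-s})_+\mathbf 1_{\{U_0>s\}}\,d\mathbf x+\int(e^{-s}-\phi_1)_+\mathbf 1_{\{U_0\le s\}}\,d\mathbf x\ \ge0.\tag{5}$$

*Moreover $E_0\mathcal L-E_1\mathcal L=\kappa$, and hence $\mathrm{SNR}\le\kappa^2/V$.*

*Proof.* We have $g(s)=\int\phi_1(\mathbf 1_{\{U_1\le s\}}-\mathbf 1_{\{U_0\le s\}})$. By (2), the factor $\phi_1$ may be replaced by $\phi_1-e^{-s}$. Separating the sets $\{U_1\le s<U_0\}$ and $\{U_0\le s<U_1\}$ gives (5). Finally, $E_0\mathcal L-E_1\mathcal L=E_1[U_0-U_1]=\kappa$. ∎

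### 3.3 Detectability Loss

We use the following fact [10, Lemma 5.5]: a log-concave density $p$ on $\mathbb R$ with variance $\sigma^2$ satisfies

$$\sup p\le1/\sigma.\tag{6}$$

Our first theorem needs no smoothness, independence or symmetry. Its proof uses two known devices: the volumes of level sets of log-concave functions, as in [11], and the representation of KL as an integral of "hockey-stick" divergences, see [12].

**Theorem 1.** *If $\phi_0$ is log-concave, then every change (1) satisfies*

$$\mathrm{TV}(P_0,P_1)^2\le\frac{8\kappa}{\sqrt{1+V}},\qquad\text{and hence}\qquad N\ge\frac{(1+V)^{1/4}}{\sqrt{32\kappa}}.$$

*Proof.* Write $\|h\|_{BV}$ for the total variation of a function on $\mathbb R$, so that $\|g\|_{BV}=2\,\mathrm{TV}(P_0,P_1)$.

*Step 1: level sets.* For a convex function $W\ge U_0$, put

$$p_W(s)=e^{-s}\operatorname{vol}\{W\le s\},\qquad p=p_{U_0}.$$

The Brunn-Minkowski inequality shows that $p_W$ is log-concave, and clearly $p_W\le p$. Furthermore,

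$$p(s)=\int\phi_0\,e^{-(s-U_0)}\mathbf 1_{\{U_0\le s\}}\,d\mathbf x.$$

So $p$ is the density of $U_0(\mathbf x)+\xi$, where $\mathbf x\sim\phi_0$ and $\xi$ is an independent standard exponential variable. By (6), $M:=\sup p\le(1+V)^{-1/2}$. Each $p_W$ is unimodal, so

$$\|p_W\|_{BV}\le2M.\tag{7}$$

*Step 2: points where the densities differ by a large factor.* For $R\ge0$ define

$$g_R(s)=\int(\phi_1-e^{R-s})_+\mathbf 1_{\{U_0>s\}}\,d\mathbf x+\int(e^{-R-s}-\phi_1)_+\mathbf 1_{\{U_0\le s\}}\,d\mathbf x.$$

By (5), $g_0=g$. Fix $\mathbf x$ and let $s$ increase. The first integrand rises from $0$ to $(\phi_1-e^R\phi_0)_+$ and then drops to $0$. The second jumps from $0$ to $(e^{-R}\phi_0-\phi_1)_+$ and then decreases to $0$. Therefore

$$\|g_R\|_{BV}\le2H(R),\qquad H(R):=\int\big[(\phi_1-e^R\phi_0)_++(e^{-R}\phi_0-\phi_1)_+\big]d\mathbf x.$$

The integral of the bracket over $R\ge0$ is $\phi_1\log(\phi_1/\phi_0)-\phi_1+\phi_0$, whichever density is larger. Hence $\int_0^\infty H(R)\,dR=\kappa$.

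*Step 3: the remainder.* We have

$$(\phi_1-e^{-s})_+-(\phi_1-e^{R-s})_+=\int_0^Re^{w-s}\mathbf 1_{\{U_1\le s-w\}}\,dw,$$

$$(e^{-s}-\phi_1)_+-(e^{-R-s}-\phi_1)_+=\int_0^Re^{-w-s}\mathbf 1_{\{U_1>s+w\}}\,dw.$$

Thus $g-g_R=\int_0^R(\alpha_w+\beta_w)\,dw$, where, using (2),

$$\alpha_w(s)=e^{w-s}\operatorname{vol}\{U_1\le s-w,\ U_0>s\}=p(s-w)-p_{\max(U_0,U_1+w)}(s),$$

$$\beta_w(s)=e^{-w-s}\operatorname{vol}\{U_0\le s,\ U_1>s+w\}=e^{-w}\big[p(s)-p_{\max(U_0,U_1-w)}(s)\big].$$

Both maxima are convex and at least $U_0$. By (7), $\|g-g_R\|_{BV}\le8MR$.

*Step 4: conclusion.* Let $T=\mathrm{TV}(P_0,P_1)$. Steps 2 and 3 give $H(R)\ge T-4MR$ for every $R\ge0$. Integrating over $0\le R\le T/(4M)$ yields $\kappa\ge T^2/(8M)$. The bound on $N$ follows from (3). ∎

Gaussian mixtures are generally not log-concave. We treat them by decomposing the measure along rays, in the spirit of the stratification method [13].

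**Theorem 2.** *Let $\phi_0$ be a mixture of $k$ Gaussians with arbitrary weights, means and positive definite covariances. Then $\sqrt V\ge\sqrt{d/2}-\log k-\sqrt2$, and every change (1) satisfies*

$$\mathrm{TV}(P_0,P_1)\le\frac{Ck^4(k+\kappa)}{\sqrt d},\qquad\text{and hence}\qquad N\ge\frac{c\sqrt d}{k^4(k+\kappa)}.$$

*Proof.* For $\ell=0,1$ write $\phi_\ell=\sum_{i\in I_\ell}\psi_i$, where $I_0,I_1$ are disjoint sets of $k$ indices and $\psi_i=w_i\,\mathcal N(\mu_i,\Sigma_i)$. The $2k$ weights sum to $2$. Put $b=1+\log k$.

*Step 1: the variance.* Draw $\mathbf x\sim\phi_0$ together with its component label $J$. Given $J$, the variable $\log\psi_J(\mathbf x)$ has variance $d/2$, so its total variance is at least $d/2$. The nonnegative variable $W=\log(\phi_0/\psi_J)(\mathbf x)$ satisfies $\Pr(W>s)\le ke^{-s}$, so $\|W\|_2\le\log k+\sqrt2$. The bound on $V$ follows from $\mathcal L=\log\psi_J+W$.

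*Step 2: reduction to rays.* Let $\Omega_j$ be the set where $j$ is the first of the $2k$ indices maximizing $\psi_j(\mathbf x)$. For continuous $f$ with $|f|\le1$,

$$\int f\,d(P_1-P_0)=\sum_j(T_{j0}-T_{j1}),\qquad T_{j\ell}=\int_{\Omega_j}\phi_1\,[f(U_\ell)-f(-\log\psi_j)].\tag{8}$$

Fix $j$. Write $\mathbf x=\mu_j+r\Sigma_j^{1/2}\theta$ with $|\theta|=1$, and set $y=r^2/2$ and $t=r-\sqrt{d-2}$. Then $-\log\psi_j=y+c_j$ for a constant $c_j$. Under $\psi_j/w_j$, the direction $\theta$ is uniform and independent of $y$, which has the Gamma$(d/2)$ density $q$.

As a function of $r$, $\log q$ has second derivative at most $-1$ and is maximal at $t=0$. Together with (6), this gives

$$q\le\sqrt{2/d}\;e^{-t^2/2}.\tag{9}$$

In particular the density $rq$ of $t$ is at most $C/(1+|t|)$.

Now fix $\theta$. Each $D_i=\log(\psi_j/\psi_i)$ is a polynomial in $t$ of degree at most two. Define

$$a_i=e^{-(D_i)_+},\qquad A_\ell=\sum_{i\in I_\ell}a_i\le k,\qquad\eta_\ell=-\log A_\ell,\qquad\omega=qA_1\chi,$$

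where $\chi$ is the indicator of $\Omega_j$ along the ray. The signs of the $D_i$ determine $\chi$. So, after modification at finitely many points, it is a step function with at most $4k$ jumps. On $\Omega_j$ we have $\phi_\ell=\psi_jA_\ell$, and therefore

$$T_{j\ell}=w_j\,E_\theta\int[f(y+c_j+\eta_\ell)-f(y+c_j)]\,\omega\,dy.$$

Let $G(y)=\int_y^{y+\eta_\ell}f(u+c_j)\,du$. Then $|G|\le|\eta_\ell|$, and the bracket equals $G'-f(y+c_j+\eta_\ell)\eta_\ell'$. We integrate by parts. There are no boundary terms, since $|\eta_\ell|=O(1+y)$, $q(0)=0$, and $q$ decays exponentially. We obtain

$$|T_{j\ell}|\le w_jE_\theta B_\ell,\qquad B_\ell=\int|\eta_\ell|\,|d\omega|+\int\omega\,|d\eta_\ell|.\tag{10}$$

*Step 3: the estimate on one ray.* Cut the ray into the pieces $S_n=\{n\le t<n+1\}$, $n\in\mathbb Z$, and let $q_n=\sup_{S_n}q$. By (9), $\sum_n(1+n^2)q_n\le C/\sqrt d$. The product rule and the unimodality of $q$ give

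$$|d\omega|\le A_1|d(q\chi)|+q\,|dA_1|,\qquad\int_{S_n}|d(q\chi)|\le6kq_n.$$

Each $a_i$ has at most two intervals of monotonicity, so for $h\ge0$,

$$\int h(a_i)\,|da_i|\le2\int_0^1h(a)\,da.\tag{11}$$

Consider $\ell=1$. We have $A_1|\eta_1|\le kb$ and $\omega|d\eta_1|\le q|dA_1|$. Also $|\eta_1|\le\log k+|\log a_i|$ for every $i\in I_1$. By (11), the contribution of $S_n$ to $B_1$ is at most $(6k^2b+2kb+2k)q_n$.

Consider $\ell=0$. Let $\|D\|$ be the sum of the absolute values of the coefficients of $D$, and put $m=\min_{i\in I_0}\|D_i\|$. Since $-\log k\le\eta_0\le m(1+t^2)$, on $S_n$ we have

$$|\eta_0|\le H_n:=3(b+m)(1+n^2).$$

It follows that $\int_{S_n}|\eta_0||d\omega|\le8k^2H_nq_n$. On $S_n$ we also have $\omega\le kq_n$ and $A_0\ge\max(a_i,e^{-H_n})$ for $i\in I_0$. So (11) gives

$$\int_{S_n}\omega\,|d\eta_0|\le kq_n\sum_{i\in I_0}\int\frac{|da_i|}{\max(a_i,e^{-H_n})}\le2k^2(1+H_n)q_n.$$

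Summing over $n$,

$$B_0+B_1\le Ck^2(b+m)/\sqrt d.\tag{12}$$

*Step 4: averaging over rays.* We need an elementary small-ball bound of Remez type. For a nonzero polynomial $D$ of degree at most two and $0<\delta\le1/2$,

$$\Pr\nolimits_t\big(|D(t)|<\delta^2\|D\|\big)\le C\delta.\tag{13}$$

To prove it, factor $D=a\prod(t-\zeta)$ over $\mathbb C$, so that $\|D\|\le|a|\prod(1+|\zeta|)$. The event forces $|t-\zeta|<\delta(1+|\zeta|)$ for some root $\zeta$. This confines $t$ to an interval of length at most $2\delta(1+|\zeta|)$, on which $1+|t|\ge(1+|\zeta|)/2$. The bound on the density of $t$ now gives (13).

Take $\delta=c/k$ with $c$ small. With probability at least $1/2$, we have $|D_i(t)|\ge\delta^2m$ for all $i\in I_0$, and then $|\min_{i\in I_0}D_i|\ge\delta^2m$. This minimum differs from $\log(\psi_j/\phi_0)$ by at most $\log k$. Hence

$$m\le Ck^2\big(b+E_t|\log(\psi_j/\phi_0)|\big).$$

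Combining this with (8), (10) and (12) yields

$$\mathrm{TV}(P_0,P_1)\le\frac{Ck^4}{\sqrt d}\Big(b+\sum_j\int\psi_j\,|\log(\psi_j/\phi_0)|\Big).$$

The negative parts of the logarithms contribute at most $2k$, because $\psi_j(\log(\phi_0/\psi_j))_+\le\phi_0$. The positive parts vanish for $j\in I_0$. For $j\in I_1$ they sum to at most $\int\phi_1(\log(\phi_1/\phi_0))_+\le\kappa+1$. ∎

For a single Gaussian, the rate $K^2/d$ of [1] holds for all the information carried by the log-likelihood.

**Theorem 3.** *If $\phi_0$ is Gaussian, then every change (1) satisfies $\mathrm{SNR}\le\kappa^2/d$ and*

$$\mathrm{KL}(P_1,P_0)\le CK^2/d,\qquad\text{and hence}\qquad N\ge c\,d/K^2.$$

*Proof.* After an affine change of coordinates, $\phi_0=\mathcal N(0,I)$ and $\phi_1=\mathcal N(\mu,\operatorname{diag}(\lambda_i))$ with $\prod\lambda_i=1$. We may replace $U_0$ by $Y=|\mathbf x|^2/2$. With $\varepsilon_i=\lambda_i-1$ we have $\sum\varepsilon_i\ge0$ and

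$$2\kappa=\sum(\mu_i^2+\varepsilon_i),\qquad2K=\sum\big[\mu_i^2(1+1/\lambda_i)+\varepsilon_i^2/\lambda_i\big].\tag{14}$$

Here $V=d/2$, and $\operatorname{var}_1Y\ge\frac12\sum\lambda_i^2\ge d/2$ by the AM-GM inequality. Proposition 1 gives the bound on the SNR.

*Case $K\le1/40$.* By (14), $|\varepsilon_i|\le1/4$, $\sum\varepsilon_i\le2K$, $\sum\varepsilon_i^2\le5K/2$ and $|\mu|^2\le2K$. Since all $\lambda_i<2$, we have $\phi_1/\phi_0\in L^2(\phi_0)$, and so $dP_1/dP_0\in L^2(P_0)$.

The Laguerre polynomials $\ell_n$ of parameter $d/2-1$ form an orthogonal basis of $L^2(P_0)$. Their generating function is $(1-z)^{-d/2}e^{-yz/(1-z)}$ and their squared norms are $\binom{n+d/2-1}{n}$ [14, Chapter 5]. These squared norms are at least $d/2$ for $n\ge1$. Put $c_n=E_1\ell_n(Y)$. Gaussian integration gives, for $0\le z<1$,

$$\Phi(z):=\sum_{n\ge0}c_nz^n=\prod_i(1+\varepsilon_iz)^{-1/2}\exp\Big(-\frac{\mu_i^2z}{2(1+\varepsilon_iz)}\Big).$$

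The right side is analytic for $|z|<4$. On $|z|=1$, the inequality $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/4$ gives

$$|\log\Phi|\le\tfrac12\sum\varepsilon_i+\tfrac12\sum\varepsilon_i^2+\tfrac23|\mu|^2\le4K.$$

Thus $|\Phi-1|\le5K$ on the unit circle. Parseval's identity, used in $L^2(P_0)$ and on the circle, yields

$$\mathrm{KL}(P_1,P_0)\le\chi^2(P_1,P_0)=\sum_{n\ge1}\frac{c_n^2}{E_0\ell_n^2}\le\frac{50K^2}d.$$

*Case $K>1/40$.* For $d\le4$ the data-processing bound $\mathrm{KL}(P_1,P_0)\le K$ suffices, so let $d\ge5$. The Gaussian logarithmic Sobolev inequality [15] states that $E_0[h\log h]\le\frac12E_0[|\nabla h|^2/h]$ when $h>0$ and $E_0h=1$. Apply it to the spherical average $h$ of $\phi_1/\phi_0$, and use Cauchy-Schwarz on each sphere. This gives

$$\mathrm{KL}(P_1,P_0)\le\tfrac12E_1\big[S^2/|\mathbf x|^2\big],\qquad S=\mathbf x\cdot\nabla\log(\phi_1/\phi_0).$$

Write $x_i=\mu_i+\sqrt{\lambda_i}\,z_i$ with $z_i$ independent standard normal. Then

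$$S=\sum\big[\mu_i^2+\mu_i(2\lambda_i^{1/2}-\lambda_i^{-1/2})z_i+\varepsilon_iz_i^2\big].$$

By (14), $E_1S=2\kappa$ and $1\le\lambda_{\max}\le2+2K$. Also

$$\operatorname{var}_1S=\sum\big[\mu_i^2(4\lambda_i-4+1/\lambda_i)+2\varepsilon_i^2\big]\le8\lambda_{\max}K.$$

Hence $E_1S^2\le16K+20K^2\le CK^2$.

A Gaussian polynomial of degree at most two satisfies $\|S\|_4\le3\|S\|_2$ [16, Theorem 5.10]. The ordering $g\ge0$ of Proposition 1 gives $E_1|\mathbf x|^{-4}\le E_0|\mathbf x|^{-4}\le(d-4)^{-2}$. By Cauchy-Schwarz,

$$\mathrm{KL}(P_1,P_0)\le\frac{9\,E_1S^2}{2(d-4)}\le\frac{CK^2}d.\qquad∎$$

### 3.4 Discussion

Theorem 3 contains the theorem of [1], with $2K^2$ improved to $\kappa^2$. Theorem 2 and Proposition 1 give $\mathrm{SNR}\le(2+o(1))\kappa^2/d$ for every mixture with $\log k=o(\sqrt d)$. This proves, for the exact log-likelihood, the behavior that [1] observed numerically for two approximations of it.

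In the coordinates of Theorem 3, the bound of [7] on the Kolmogorov distance has order $(\sum|\lambda_i-1|+|\mu|^2)/\sqrt d$ at bounded $K$. If half of the $\lambda_i$ equal $e^{1/\sqrt d}$ and half equal $e^{-1/\sqrt d}$, then $K$ is bounded and that expression does not decay. Theorem 3 gives $O(d^{-1/2})$ in the stronger TV distance.

Theorem 1 shows detectability loss for every log-concave family with $V\to\infty$. Such densities always have $V\le d$ [9]. The order $d$ is reached, for example, by $\phi_0\propto e^{-\|\mathbf x\|^\alpha}$ for any norm and any fixed $\alpha\ge1$. There $\|\mathbf x\|^\alpha$ is Gamma$(d/\alpha)$, so $V=d/\alpha$.

One cannot replace $V$ by $d$ in Theorem 1. Take one standard normal component and $d-1$ independent components with density proportional to $e^{-|u|^d}$. Then $V\le3/2$, and by (4) a fixed shift of the first component has bounded horizon.

## 4 Sharpness Analysis

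We show that *i)* the order $d$ is attained by Gaussians, *ii)* the order $d^{1/2}$ by two-component mixtures, *iii)* the order $V^{1/4}$ by log-concave densities, and that *iv)* independence alone gives no loss. Throughout, $K_0>0$ is fixed and $d\to\infty$. Constants in $O(\cdot)$ may depend on $K_0$.

### 4.1 Gaussian Datastreams

Translate $\mathcal N(0,I)$ by a vector of squared length $K_0$. Then $K=K_0$, $\kappa=K_0/2$ and $\mathrm{SNR}=\kappa^2/(d+K_0)$. So the constant in $\mathrm{SNR}\le\kappa^2/d$ is optimal. By (4), $N\le Cd/K_0^2$ for large $d$, which matches Theorem 3.

### 4.2 Gaussian Mixtures

Let $|\mu|^2=2\sqrt d$ and $\epsilon=K_0/(8\sqrt d)$, and take

$$\phi_0=(1-\epsilon)\,\mathcal N(0,I/4)+\epsilon\,\mathcal N(\mu,I),\qquad\phi_1(\mathbf x)=\phi_0(-\mathbf x).$$

Joint convexity of KL gives $K\le4\epsilon|\mu|^2=K_0$. Consider the event

$$B=\big\{\phi_0(\mathbf x)<\epsilon(2\pi)^{-d/2}e^{-d/2-2\sqrt d}\big\},$$

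which is determined by $\mathcal L$. We apply Chebyshev's inequality under each component.

- Under $\mathcal N(0,I/4)$, $B$ forces $|2\mathbf x|^2/2>d/2+d\log2$. This has probability $O(1/d)=o(\epsilon)$.
- Under $\mathcal N(\mu,I)$, $B$ forces $|\mathbf x-\mu|^2/2>d/2+2\sqrt d$. This has probability at most $1/8$.
- Under $\mathcal N(-\mu,I)$, the variable $|\mathbf x-\mu|^2/2$ has mean $d/2+4\sqrt d$ and variance $d/2+8\sqrt d$. So the second term of $\phi_0$ is below half the threshold with probability at least $7/8-o(1)$. The first term is below half the threshold with probability $1-o(1)$, since $|\mathbf x|^2/d\to1$ in probability and $\log2-2<-1/2$.

Thus $B$ has probability at most $(1/8+o(1))\epsilon$ before the change and at least $(7/8-o(1))\epsilon$ after it. Taking $f=\mathbf 1_B$ in (4) gives $N=O(\sqrt d)$, which matches Theorem 2.

### 4.3 Log-Concave Datastreams

Write $\mathbf x=(z,\mathbf w)\in\mathbb R\times\mathbb R^{d-1}$, $y=|\mathbf w|^2/2$ and $\nu=(d-1)/2$. Let $\gamma$ be the standard Gaussian density. Set

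$$R=\tfrac12\sqrt{K_0}\,(\pi d)^{1/4},\qquad\epsilon=R/\sqrt{\pi d},$$

$$\phi_0(\mathbf x)=Z^{-1}\gamma(\mathbf x)\,e^{-(y-\nu+Rz)_+},\qquad\phi_1(\mathbf x)=\phi_0(-\mathbf x),$$

where $Z$ is the normalizing constant. The density $\phi_0$ is continuous, positive, bounded and log-concave, and the change is orthogonal. So the example lies within the model of [1].

*Variance.* Under $\gamma$, the variable $(y-\nu)/\sqrt\nu$ is asymptotically standard normal, and $R=o(\sqrt\nu)$. Hence $Z\to1/2$, and under $\phi_0$ this variable converges to a standard normal conditioned to be negative. Its fourth moments are bounded, since eventually $\phi_0\le3\gamma$. The other terms of $U_0$, namely $z^2/2$ and $(y-\nu+Rz)_+$, are bounded in $L^2(\phi_0)$. Therefore $V\sim(1-2/\pi)d/2$.

*Magnitude.* Under $\gamma$, the variable $u=(y-\nu)/R$ is independent of $z$. Write its density as $\epsilon h_d(u)$. By (6), $h_d\le C$, and by Stirling's formula $h_d\to1$ pointwise. The change is an involution, so $K=2\kappa$, that is,

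$$K=\frac{2\epsilon R}Z\,E_z\int\big[(u+z)_+-(u-z)_+\big]e^{-R(u-z)_+}h_d(u)\,du.$$

For $R\ge1$ the integrand is dominated by the integrable function

$$C(1+|z|)\,\mathbf 1_{\{u>-|z|-z^2/2\}}\,e^{-(u-|z|)_+}.\tag{15}$$

The expectation therefore tends to $E_z\int_{u<z}(u+z)_+\,du=E[2z_+^2]=1$. Since $4\epsilon R=K_0$, we get $K\to K_0$.

*Horizon.* Up to an additive constant, $U_0/R$ equals $u+(u+z)_++z^2/(2R)$. Let $B$ be the event that this expression is positive. It is determined by $\mathcal L$. Dominated convergence, again with (15), gives

$$\frac1\epsilon\int_B\phi_0\to2E_z\operatorname{vol}\{u:0<u<-z\}=2E[z_+],$$

$$\frac1\epsilon\int_B\phi_1\to2E_z\operatorname{vol}\{u:-z/2<u<z\}=3E[z_+].$$

Consequently, for large $d$,

$$\mathrm{TV}(P_0,P_1)^2\ge c\,\epsilon^2\ge c\,\kappa/\sqrt{1+V}.$$

Taking $f=\mathbf 1_B$ in (4) gives $N\le C/\epsilon\le CV^{1/4}/\sqrt\kappa$. Both bounds of Theorem 1 are thus sharp up to absolute constants. Here $\mathrm{SNR}=O(1/d)$, yet counting the samples of low likelihood detects the change after $O(d^{1/4})$ observations.

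### 4.4 Independent Components

Let $x_1$ be standard normal, and let $x_2,\dots,x_d$ be independent of it and of each other, with density proportional to $e^{-\lfloor|u|\rfloor}$. Shift $x_1$ by $\sqrt{K_0}$. Then $K=K_0$, $V\asymp d$ and $\mathrm{SNR}=O(1/d)$.

Up to a known constant, $U_0$ equals $x_1^2/2$ plus an integer. So $\mathcal L$ determines $e^{\pi\mathrm ix_1^2}$. For $x_1\sim\mathcal N(v,1)$,

$$\big|E\,e^{\pi\mathrm ix_1^2}\big|=(1+4\pi^2)^{-1/4}\exp\Big(-\frac{2\pi^2v^2}{1+4\pi^2}\Big).$$

The real or the imaginary part is therefore a bounded statistic whose mean changes by a nonzero amount independent of $d$. By (4), $N=O(1)$.

The discontinuities are inessential. For each $d$, approximate the step density almost everywhere by continuous densities lying within constant factors of it. This leaves $K$ unchanged. By dominated convergence, it alters $V$ and $E_ie^{2\pi\mathrm iU_0}$ by arbitrarily little.

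## 5 Conclusions

For Gaussians, finite Gaussian mixtures, and log-concave densities with $V\to\infty$, detectability loss affects every detector based on the log-likelihood. At bounded magnitude, the smallest possible horizons in these classes have orders $d$, $d^{1/2}$ and $V^{1/4}$. Without a shape assumption the loss can disappear, even for independent components with $\mathrm{SNR}=O(1/d)$.

Our results assume that $\phi_0$ is known, and we have not optimized the dependence on $k$ in Theorem 2. Estimated densities and mixtures of general log-concave components remain to be treated.
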